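\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tolaw}{\overset{\mathcal{L}}{\longrightarrow}}

\begin{document}

\title{\textbf{Non-homogeneity removes the contamination bias: optimal Wald-type
tests under any fraction of randomly placed outliers}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A fixed fraction of outliers biases the usual robust estimators, and the level of
the tests built on them then tends to one. We show that for independent but
non-homogeneous observations this bias can be removed altogether, provided that the
outliers, whatever their values, fall at random places in the design. We construct
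Wald-type tests of simple and composite hypotheses whose chi-square limit holds
uniformly over all outlier values and all outlier fractions bounded away from one.
The tests require no knowledge of the contamination and are locally asymptotically
maximin at every contaminating distribution. The underlying estimator solves Huber's
minimax variance problem with no symmetry assumption, for all fractions at once. In
normal, Poisson and related generalized linear models with an intercept, all of this
is possible exactly when the true means are not all equal.
\end{abstract}

\section{Introduction}\label{sec1}

Consider independent responses $Y_1,\dots,Y_n$ whose model distributions
$F_{x_i,\theta}$ differ through known design points $x_i$ and share a parameter
$\theta\in\Theta\subset\R^p$. We write $f_{x,\theta}$ for the densities with respect
to a $\sigma$-finite measure $\mu$, and $\dot f_{x,\theta}$ for their gradients in
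$\theta$. Generalized linear models (GLMs) with a fixed design are the main example.

Robust inference in this setting usually starts from an equation
\begin{equation}\label{eq:M}
\sum_{i=1}^n\psi_i(Y_i,\theta)=0,
\end{equation}
in which the $\psi_i$ are bounded and have mean zero under the model. The minimum
density power divergence estimator (MDPDE) of \cite{BHHJ} and \cite{GB} is of this
kind. \cite{BGMP} based Wald-type tests on it. They proved that these tests have
chi-square limits, and that their level has zero derivative with respect to a
contamination of order $n^{-1/2}$. Related results for other choices of $\psi_i$ are
due to \cite{HR} and \cite{CR}.

Such results do not extend to a fixed fraction of outliers. If each response is
replaced by a value $t$ with probability $\eps$, the left side of (\ref{eq:M}) has
mean $\eps\sum_i\psi_i(t,\theta)$ at the true parameter. When this sum is of order
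$n$, the estimator is inconsistent and the level of the test tends to one. For
identically distributed data no other method escapes the bias, because the
contamination neighbourhoods of nearby parameters overlap. For this reason the
minimax variance theorem of \cite{Huber} assumes symmetric contamination, and much of
the later theory studies how to trade robustness against efficiency; see
\cite{Rieder} and, for divergence methods, \cite{Roy}.

Our starting point is the sum $\sum_i\psi_i(t,\theta)$. Up to a matrix factor it is
the influence function for contamination in all directions at $(t,\dots,t)$, which
underlies the figures of \cite{BGMP}. If all the $\psi_i$ are equal, the sum vanishes
for every $t$ only when they are zero. With non-homogeneous data it can vanish
identically while (\ref{eq:M}) still determines $\theta$. We exploit this under the
following two forms of contamination.
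\begin{itemize}
\item[(C1)] A number $m$ and a list of values $t_1,\dots,t_m$ are fixed arbitrarily.
They may depend on $\theta$, on the design and on the procedure to be used. Clean
responses $Y_i^*\sim F_{x_i,\theta}$ and a uniform random permutation $\sigma$ of
$\{1,\dots,n\}$ are then drawn independently. We observe $Y_i=t_{\sigma(i)}$ if
$\sigma(i)\le m$, and $Y_i=Y_i^*$ otherwise.
\item[(C2)] The $Y_i$ are independent with distributions
$(1-\eps)F_{x_i,\theta}+\eps Q$, where $\eps<1$ and $Q$ is an arbitrary distribution.
\end{itemize}
None of $m$, $t_j$, $\eps$ and $Q$ is known. Model (C2) is the gross error model with
one contaminating law for all observations. It is the mixture of (C1) in which $m$ is
binomial and the $t_j$ are drawn from $Q$. In a designed experiment, (C1) is produced
by assigning design points to units at random, as long as a faulty unit returns a
value that is unaffected by its assignment.

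Under smoothness conditions and a non-homogeneity condition, listed in
Appendix~\ref{app}, we prove the following.
\begin{enumerate}
\item There is an explicit $\sqrt n$-consistent and asymptotically normal estimator
of the whole of $\theta$, including intercept and scale. The associated Wald-type
tests have asymptotic level $\alpha$ uniformly over all lists with $m\le\eps_0n$, for
every $\eps_0<1$ (Theorems~\ref{thm:an} and~\ref{thm:level}).
\item At every $(\eps,Q)$ the estimator and the tests attain the information bound,
which has a closed form. Nothing is assumed about $Q$ (Theorems~\ref{thm:eff}
and~\ref{thm:low}).
\item For every $\eps$ and every contrast, the same estimator minimizes the worst-case
asymptotic variance over all $Q$, symmetric or not (Theorem~\ref{thm:minimax}).
\item In normal and Poisson regression, among other GLMs, the non-homogeneity
condition says only that the true means are not all equal. It cannot be dropped
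(Theorem~\ref{thm:glm}).
\end{enumerate}

Special cases of (C2) in which $Q$ is known or finite-dimensional are classical. They
include misclassified binary responses \citep{Copas,HAS} and zero-inflated counts
\citep{Lambert}. The idea of cancelling an unknown common component by comparing
samples appears in \cite{IR} and \cite{MPSV}, and grouping into cells was used by
\cite{HT} for efficient estimation in mixtures. For linear regression, \cite{DNS} and
\cite{XGL} obtain consistent slopes and confidence intervals when the \emph{additive
errors} are contaminated independently of the design. In that model the residuals
keep a common law. Under (C1) and (C2) they do not, and the slopes of the usual
M-estimators are in general biased. When the contamination may depend on Gaussian
covariates, \cite{DGKPX} obtain consistency, but for fixed $\eps$ only at a
logarithmic rate. To our knowledge, uniformly valid and efficient inference for
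general models under (C1) or (C2) is new.

Section~\ref{sec2} constructs the estimator and the tests and finds their limit
distributions. Section~\ref{sec3} proves their optimality. Section~\ref{sec4} treats
GLMs, and Section~\ref{sec5} looks more closely at the normal and Poisson models.
Section~\ref{sec6} discusses tuning and the limits of the results.

\section{Wald-type tests under contaminated non-homogeneous data}\label{sec2}

Assumptions (A1)--(A4) of Appendix~\ref{app} are in force in this section and the
next. They involve an interior point $\theta_0$ of $\Theta$, the weak limit $K$ of the
empirical design measures $K_n$, and an integrable envelope $\Lambda$. We put
$f_x=f_{x,\theta_0}$, $F_x=F_{x,\theta_0}$ and $P=(I_p,0)\in\R^{p\times(p+1)}$.
Symmetric matrices are ordered as quadratic forms.

\subsection{The information that survives contamination}

Write $\rho=1-\eps$ and $\nu=\eps Q$, and let $q$ be the density of the part of $\nu$
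that is absolutely continuous with respect to $\mu$. Define the functions of $y$
\[
g_x=\rho f_x+q,\qquad d_x=\begin{pmatrix}\rho\dot f_x\\ f_x\end{pmatrix},\qquad
d^*=\frac{\int d_x\,g_x^{-1}K(dx)}{\int g_x^{-1}K(dx)},
\]
and the matrices
\begin{equation}\label{eq:Psi}
\Psi(\rho,q)=\iint\frac{(d_x-d^*)(d_x-d^*)^T}{g_x}\,K(dx)\,d\mu,\qquad
\Sigma(\rho,q)=P\,\Psi(\rho,q)^{-1}P^T .
\end{equation}
We shall see that $\Sigma(\rho,q)$ is the smallest attainable asymptotic covariance.
Since $d^*$ is a weighted mean,
\begin{gather}
v^T\Psi(\rho,q)v=\int\min_{c\in\R}\int\frac{(v^Td_x-c)^2}{g_x}\,K(dx)\,d\mu,
\label{eq:var}\\
\int\frac{|d_x-d^*|^2}{g_x}\,K(dx)\le\int\frac{|d_x|^2}{\rho f_x}\,K(dx)
\le\frac{\Lambda}{\rho}.\label{eq:dom}
\end{gather}

Fix finite partitions $\cP_1,\cP_2,\dots$ of the sample space, each refining the
previous one, that together generate its $\sigma$-field. We require that $\cP_M$ has
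at most $M$ cells, all of positive $\mu$-measure. For counts one may take
$\{0\},\dots,\{M-2\},\{M-1,M,\dots\}$. On the real line one may cut at the first
$M-1$ terms of a dense sequence. Let $\mathcal A$ be the algebra generated by the
partitions.

For a finite, nonnegative, additive set function $\nu$ on $\mathcal A$, the grouped
matrices $\Psi^{(M)}(\rho,\nu)$ and $\Sigma^{(M)}(\rho,\nu)$ are defined as in
(\ref{eq:Psi}). The integral over $y$ becomes a sum over $A\in\cP_M$, the function
$d_x$ becomes $d_x(A)=\int_Ad_x\,d\mu$, and $g_x$ becomes $\rho F_x(A)+\nu(A)$. From
(\ref{eq:var}) and the inequality $(\int a)^2/\int g\le\int a^2/g$ we obtain a fact
that will be used repeatedly:
\begin{equation}\label{eq:mono}
\text{$\Psi$ does not increase when $g_x$ is increased or when points or cells are
merged.}
\end{equation}
By the same inequality, (\ref{eq:dom}) holds for a cell $A$ with
$\int_A\Lambda\,d\mu$ in place of $\Lambda$. Both facts remain true for any design
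measure and any $\theta\in\Theta$.

\begin{lemma}\label{lem:info}
Let $0<\rho\le1$.
\begin{enumerate}
\item[(a)] $\Psi(\rho,q)$ is positive definite. So is
$C_M=\sum_{A\in\cP_M}\mathrm{Cov}_K\{d_x(A)\}$ for all large $M$.
\item[(b)] If $\theta_n\to\theta_0$, $\rho_n\to\rho$ and $q_n\to q$ in $L^1(\mu)$,
then $\Psi$ computed from $(\theta_n,\rho_n,q_n)$, with $K_n$ or with $K$, tends to
$\Psi(\rho,q)$.
\item[(c)] For every $\nu$ as above there is $q\ge0$, with integral at most the total
mass of $\nu$, such that $\Psi^{(M)}(\rho,\nu)\to\Psi(\rho,q)$. If $\nu$ is a measure,
$q$ is the density of its absolutely continuous part.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) If (\ref{eq:var}) vanishes, then $v^Td_x$ does not depend on
$x\in\mathrm{supp}\,K$, so $v=0$ by (A4). The null spaces of the $C_M$ decrease with
$M$. Their intersection is $\{0\}$ by (A4), because $\mathcal A$ generates the
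$\sigma$-field. Hence they are eventually $\{0\}$.

(b) Pass to a subsequence along which $q_n\to q$ almost everywhere. For each such $y$
the inner integrals converge, since their integrands converge uniformly to continuous
functions of $x$. Dominated convergence applies by (\ref{eq:dom}).

(c) The matrices do not change if $\mu$ is replaced by an equivalent probability
measure, so assume that it is one. Let $A_M(y)$ be the cell of $\cP_M$ containing $y$.
The nonnegative martingale $\nu(A_M(y))/\mu(A_M(y))$ converges almost everywhere to
some $q$, and $\int_Aq\,d\mu\le\nu(A)$ for $A\in\mathcal A$. When $\nu$ is a measure,
this limit is the stated density. By (\ref{eq:mono}),
$\Psi^{(M)}(\rho,\nu)\le\Psi(\rho,q)$.

The cell averages of $f_x$ and $d_x$ converge to these functions
$K\otimes\mu$-almost everywhere. Fix a typical $y$, and take any subsequence along
which the minimizing $c$ in (\ref{eq:var}), computed from the cell averages, converges
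in $[-\infty,\infty]$. Fatou's lemma in $x$ shows that the lower limit of the minimum
is at least the ungrouped minimum. Fatou's lemma in $y$ completes the proof.
\end{proof}

\subsection{An estimator without contamination bias}

Choose $L=L_n\to\infty$ with $\log L/\log n\to0$, and put $\delta=L^{-3}$. Every fixed
power of $L$ is then $n^{o(1)}$. Let $A_l$ run through the cells of $\cP_L$. For
$\gamma=(\theta,\rho)\in\Gamma=\Theta\times[0,1]$, set
\[
N_{il}=1\{Y_i\in A_l\},\qquad p_{il}(\gamma)=\rho F_{x_i,\theta}(A_l),\qquad
d_{il}(\gamma)=\frac{\partial p_{il}(\gamma)}{\partial\gamma}.
\]
A bar will denote the average over $i$. For $u=(\gamma,(\nu_l)_l)$ with
$0\le\nu_l\le1$, define
\begin{gather*}
w_{il}=\frac1{p_{il}(\gamma)+\nu_l+\delta},\qquad
d^*_l=\frac{\sum_iw_{il}d_{il}}{\sum_iw_{il}},\qquad
\psi_{il}(u)=w_{il}\,(d_{il}-d_l^*),\\
\Psi_n(u)=\frac1n\sum_{i,l}\psi_{il}\,d_{il}^T
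=\frac1n\sum_{i,l}w_{il}\,(d_{il}-d_l^*)(d_{il}-d_l^*)^T.
\end{gather*}
The functions $\psi_{il}$ and $\Psi_n$ are bounded and Lipschitz in $u$, with
constants $n^{o(1)}$. The property that removes the bias is
\begin{equation}\label{eq:null}
\sum_{i=1}^n\psi_{il}(u)=0\qquad\text{for every cell $l$ and every $u$.}
\end{equation}

\begin{definition}
Let $\tilde\gamma$ minimize
$\sum_{i,l}\{N_{il}-\bar N_l-p_{il}(\gamma)+\bar p_l(\gamma)\}^2$ over $\Gamma$. Let
$\tilde\nu_l=\{\bar N_l-\bar p_l(\tilde\gamma)\}_+$ and
$\tilde u=(\tilde\gamma,\tilde\nu)$. The proposed estimator and its estimated
covariance are
\begin{equation}\label{eq:est}
\begin{split}
\hat\theta&=P\Big[\tilde\gamma+\Psi_n(\tilde u)^{-1}\frac1n\sum_{i,l}
\psi_{il}(\tilde u)\{N_{il}-p_{il}(\tilde\gamma)\}\Big],\\
\hat\Sigma&=P\,\Psi_n(\tilde u)^{-1}P^T .
\end{split}
\end{equation}
They may be defined arbitrarily when $\Psi_n(\tilde u)$ is singular.
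\end{definition}

The initial value $\tilde\gamma$ is the MDPDE with tuning parameter $\tau=1$ for the
grouped data, after a signed contaminating measure has been profiled out. The
estimator adds one weighted least squares step.

We call a sequence of data distributions \emph{admissible} if it follows (C1) with
parameters $\theta_n\to\theta_0$ and with lists such that $\limsup m/n<1$. We also
allow up to $n^\kappa$ further responses, for some $\kappa<1/2$, to be altered
afterwards in any way, with full knowledge of the data. Along such a sequence put
\[
\rho_n=1-m/n,\qquad\gamma_n=(\theta_n,\rho_n),\qquad
\nu_{nl}=\frac{\#\{j:t_j\in A_l\}}n,\qquad u_n=(\gamma_n,(\nu_{nl})_l),
\]
and let $g_{il}=p_{il}(\gamma_n)+\nu_{nl}$ and $\xi_{il}=N_{il}-g_{il}$. Before the
further alterations, $\E\,\xi_{il}=0$. In the proofs we pass to subsequences when
convenient, and in particular we assume that $\rho_n\to\rho>0$.

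\begin{lemma}\label{lem:dev}
Let $b_{il}(u)$ be nonrandom functions on a set of diameter at most $n$ in a Euclidean
space of dimension $n^{o(1)}$. Suppose that they are bounded by $B=n^{o(1)}$ and
Lipschitz with constant $n$. Along an admissible sequence, with probability tending to
one,
\[
\sup_u\Big|\frac1n\sum_{i,l}b_{il}(u)\,\xi_{il}\Big|\le n^{-0.45}.
\]
\end{lemma}

\begin{proof}
The further alterations change the average by at most $2Bn^{\kappa-1}$, so they may be
ignored. Fix $u$ and let $S=\sum_{i,l}b_{il}(u)N_{il}$. Given $\sigma$, this is a sum
of $n$ independent terms bounded by $B$. Also, $\E(S\mid\sigma)$ changes by at most
$4B$ under a transposition. Hoeffding's inequality, and Azuma's inequality for the
martingale that reveals $\sigma(1),\sigma(2),\dots$, give
\[
\Pr(|S-\E S|>t)\le4\exp\{-ct^2/(nB^2)\}
\]
with an absolute constant $c>0$. For $t=n^{0.55}/2$ the bound is
$\exp(-n^{0.1-o(1)})$. A net of mesh $n^{-2}$ has at most $\exp(n^{o(1)})$ points, and
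moving to the nearest of them changes the average by at most $2/n$. A union bound
gives the result.
\end{proof}

\begin{lemma}\label{lem:pilot}
Along an admissible sequence, $|\tilde u-u_n|\le n^{-0.4}$ with probability tending to
one.
\end{lemma}

\begin{proof}
Put $\gamma_0=(\theta_0,\rho)$, and for $\gamma=(\theta,\rho')$ let
\[
D_{n,M}(\gamma)=\sum_{A\in\cP_M}\mathrm{Var}_{K_n}
\{\rho'F_{x,\theta}(A)-\rho_nF_{x,\theta_n}(A)\}.
\]
The Cauchy--Schwarz inequality gives $D_{n,M}\le M'D_{n,M'}$ for $M'\ge M$. By
Lemma~\ref{lem:info}(a) and Taylor's formula, there are $M$, $c>0$ and an open
neighbourhood $U$ of $\gamma_0$ such that $D_{n,M}(\gamma)\ge c|\gamma-\gamma_n|^2$ on
$U$ for all large $n$.

For fixed $M$, the functions $D_{n,M}$ converge uniformly to a continuous $D_M$. By
(A3), every $\gamma\ne\gamma_0$ has $D_M(\gamma)>0$ for all large $M$. As
$\Gamma\setminus U$ is compact, one $M$ serves for all of its points. Therefore, with a
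new constant $c>0$ and for all large $n$,
\begin{equation}\label{eq:sep}
D_{n,L}(\gamma)\ge c\,|\gamma-\gamma_n|^2/L\qquad(\gamma\in\Gamma).
\end{equation}

Let $e_{il}(\gamma)=p_{il}(\gamma)-\bar p_l(\gamma)-p_{il}(\gamma_n)
+\bar p_l(\gamma_n)$. Then $\sum_ie_{il}=0$ and
$D_{n,L}=n^{-1}\sum_{i,l}e_{il}^2$. Comparing the criterion at $\tilde\gamma$ and at
$\gamma_n$ gives
\[
D_{n,L}(\tilde\gamma)\le\frac2n\sum_{i,l}e_{il}(\tilde\gamma)\,\xi_{il}
\le2|\tilde\gamma-\gamma_n|\,\sup_{\gamma\in\Gamma}
\Big|\frac1n\sum_{i,l}\nabla e_{il}(\gamma)\,\xi_{il}\Big| .
\]
By Lemma~\ref{lem:dev} and (\ref{eq:sep}),
$|\tilde\gamma-\gamma_n|=O_p(Ln^{-0.45})$. Finally,
$|\tilde\nu_l-\nu_{nl}|\le|\bar\xi_l|+C|\tilde\gamma-\gamma_n|$, and
Lemma~\ref{lem:dev}, applied to the coordinate functions on the unit cube, gives
$\max_l|\bar\xi_l|=O_p(n^{-0.45})$.
\end{proof}

We can now give the limit distribution of the estimator. Let
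$\Sigma_n=P\,\Psi_n(u_n)^{-1}P^T$.

\begin{theorem}\label{thm:an}
Along every admissible sequence, the eigenvalues of $\Sigma_n$ are eventually bounded
away from $0$ and $\infty$, $\hat\Sigma-\Sigma_n\to0$ in probability, and
\[
\sqrt n\,\hat\Sigma^{-1/2}(\hat\theta-\theta_n)\tolaw\cN(0,I_p).
\]
\end{theorem}

\begin{proof}
Quantities without an argument are evaluated at $u_n$.

\emph{Bounds on the information.} Merge the cells into a fixed partition $\cP_M$ for
which $C_M$ is positive definite. The merged values of $g_{il}+\delta$ are at most $2$.
By (\ref{eq:mono}), $\Psi_n\ge C_M/2+o(1)$. By (\ref{eq:dom}),
$\mathrm{tr}\,\Psi_n\le\rho_n^{-1}\int\Lambda\,d\mu$. Lemma~\ref{lem:pilot} gives
$\Psi_n(\tilde u)-\Psi_n=O_p(n^{-0.4+o(1)})$. This proves the first two assertions.

\emph{Linearization.} By (\ref{eq:null}) the unknown $\nu_{nl}$ cancel, so that
\[
\frac1n\sum_{i,l}\psi_{il}(\tilde u)\{N_{il}-p_{il}(\tilde\gamma)\}
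=\frac1n\sum_{i,l}\psi_{il}(\tilde u)\,\xi_{il}
+\frac1n\sum_{i,l}\psi_{il}(\tilde u)\{p_{il}(\gamma_n)-p_{il}(\tilde\gamma)\}.
\]
By Taylor's formula the last term is
$-\Psi_n(\tilde u)(\tilde\gamma-\gamma_n)+O_p(n^{-0.8+o(1)})$. Apply
Lemma~\ref{lem:dev} to $n^{0.4}\{\psi_{il}(u)-\psi_{il}\}$ on the set
$|u-u_n|\le n^{-0.4}$. It shows that $\tilde u$ can be replaced by $u_n$ in the first
term on the right, with error $O_p(n^{-0.85})$. That term is itself $O_p(n^{-0.45})$.
With $\varphi_{il}=P\Psi_n^{-1}\psi_{il}$ we obtain
\[
\hat\theta-\theta_n=\frac1n\sum_{i,l}\varphi_{il}\,\xi_{il}+o_p(n^{-1/2}).
\]
Write $\varphi_i(y)=\varphi_{il}$ for $y\in A_l$. Equation (\ref{eq:null}) and the
last column of the identity $n^{-1}\sum_{i,l}\varphi_{il}d_{il}^T=P$ give
\begin{equation}\label{eq:double}
\sum_i\varphi_i(y)=0\quad\text{for all }y,\qquad
\sum_i\int\varphi_i\,dF_{x_i,\theta_n}=0 .
\end{equation}
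Hence $\sum_{i,l}\varphi_{il}g_{il}=0$, and
\begin{equation}\label{eq:lin}
\sqrt n\,(\hat\theta-\theta_n)=n^{-1/2}\sum_i\varphi_i(Y_i)+o_p(1).
\end{equation}
Since $|\varphi_i|\le n^{o(1)}$, the further alterations change the right side by
$o(1)$. We ignore them from now on.

\emph{Moments.} By construction,
$n^{-1}\sum_{i,l}(g_{il}+\delta)\varphi_{il}\varphi_{il}^T=\Sigma_n$. We show that
$\delta$ contributes nothing in the limit. Let $f_*=\min_{x,\theta}f_{x,\theta}>0$,
and let $U_L$ be the union of the cells with $\int_{A_l}f_*\,d\mu\le L^{-2}$. Then
$\int_{U_L}f_*\,d\mu\le1/L$, and therefore $\int_{U_L}\Lambda\,d\mu\to0$. We always
have $\delta w_{il}\le1$, and on the cells outside $U_L$ we have
$\delta w_{il}\le1/(L\rho_n)$. By (\ref{eq:dom}),
\begin{equation}\label{eq:delta}
\frac\delta n\sum_{i,l}|\psi_{il}|^2\le\frac1{\rho_n}\int_{U_L}\Lambda\,d\mu
+\frac1{L\rho_n^2}\int\Lambda\,d\mu\longrightarrow0 ,
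\end{equation}
and the same limit holds for $\varphi_{il}$.

Next let $r_i=\sum_lg_{il}\varphi_{il}=\E\,\varphi_i(Y_i)$. The vector
\[
\sum_l(g_{il}+\delta)\varphi_{il}=P\Psi_n^{-1}\sum_l(d_{il}-d_l^*)
\]
does not depend on $i$, because $\sum_ld_{il}=(0,\dots,0,1)^T$. Its average over $i$
is zero by (\ref{eq:double}), so it vanishes. Thus $r_i=-\delta\sum_l\varphi_{il}$,
and $n^{-1}\sum_i|r_i|^2\le\delta L\,\mathrm{tr}\,\Sigma_n\to0$. Together with
(\ref{eq:delta}), this gives
\begin{equation}\label{eq:cov}
\frac1n\sum_i\mathrm{Cov}\{\varphi_i(Y_i)\}=\Sigma_n+o(1).
\end{equation}

\emph{Normality.} We use the following theorem of \cite{CF}. Let $X_{ij}$,
$i,j\le n$, be independent, and suppose that their means $c_{ij}$ have zero row and
column sums. Let $\sigma$ be an independent uniform permutation and
$S=\sum_iX_{i\sigma(i)}$. Then
\[
\mathrm{Var}\,S=\frac1n\sum_{i,j}\mathrm{Var}\,X_{ij}+\frac1{n-1}\sum_{i,j}c_{ij}^2,
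\]
and the Kolmogorov distance between $S/\sqrt{\mathrm{Var}\,S}$ and $\cN(0,1)$ is at
most $451\,n^{-1}(\mathrm{Var}\,S)^{-3/2}\sum_{i,j}\E|X_{ij}|^3$.

Put $Y_{ij}=t_j$ for $j\le m$, and take independent $Y_{ij}\sim F_{x_i,\theta_n}$ for
$j>m$. Then $(Y_{i\sigma(i)})_i$ has the law of the data. For $a\ne0$ let
$X_{ij}=a^T\{\varphi_i(Y_{ij})-r_i\}$. The row sums of the means vanish by the
definition of $r_i$. The column sums vanish by (\ref{eq:double}), which also gives
$\sum_ir_i=0$. By (\ref{eq:cov}), $\mathrm{Var}\,S=n\{a^T\Sigma_na+o(1)\}$. Since
$|X_{ij}|\le n^{o(1)}$, the Kolmogorov distance is at most $n^{-1/2+o(1)}$. Pass to a
subsequence along which $\Sigma_n$ converges, and apply the Cram\'er--Wold device to
(\ref{eq:lin}).
\end{proof}

\subsection{Wald-type tests for simple and composite null hypotheses}

Let $h:\R^p\to\R^r$ be continuously differentiable, and suppose that the $p\times r$
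matrix $H=\partial h^T/\partial\theta$ has rank $r$ at $\theta_0$. We test
$H_0:h(\theta)=0$. A simple hypothesis is the case $h(\theta)=\theta-\theta^0$, with
$\theta^0$ given and $r=p$.

\begin{definition}
The proposed Wald-type test rejects $H_0$ when
\begin{equation}\label{eq:W}
W_n=n\,h(\hat\theta)^T\{H(\hat\theta)^T\hat\Sigma\,H(\hat\theta)\}^{-1}h(\hat\theta)
\end{equation}
exceeds $\chi^2_{r,\alpha}$, the upper $\alpha$-quantile of $\chi^2_r$.
\end{definition}

\begin{theorem}\label{thm:level}
Let $\theta_0$ be the true parameter and let $\eps_0<1$. If $h(\theta_0)=0$, then
under (C1)
\[
\sup_{m\le\eps_0n}\ \sup_{t_1,\dots,t_m}
\big|\Pr(W_n>\chi^2_{r,\alpha})-\alpha\big|\longrightarrow0 .
\]
The same holds under (C2), uniformly over $\eps\le\eps_0$ and all $Q$. If
$h(\theta_0)\ne0$, the power tends to one with the same uniformity.
\end{theorem}

\begin{proof}
Take any sequence of lists with $m\le\eps_0n$. By Theorem~\ref{thm:an} and the delta
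method, $W_n\tolaw\chi^2_r$ if $h(\theta_0)=0$, and $W_n\to\infty$ in probability
otherwise. Convergence along every sequence is uniform convergence. Under (C2),
condition on the list and note that $\Pr\{m>(1+\eps_0)n/2\}\to0$ uniformly.
\end{proof}

The outliers may thus form the majority of the sample, and they may lie in the middle
of the clean data. No attempt is made to identify them. By (\ref{eq:double}), the
influence function $n^{-1}\sum_i\varphi_i(t)$ for contamination in all directions at
$(t,\dots,t)$ is zero for every $t$.

\section{Efficiency and robustness of the Wald-type tests}\label{sec3}

\subsection{Optimality at every contamination}

In this subsection the data follow (C2), which we index by $(\theta,\nu)$ with
$\nu=\eps Q$. Fix $\nu$ with total mass $\eps\in[0,1)$, and let
$\Sigma=\Sigma(\rho,q)$ be as in (\ref{eq:Psi}). We write $\|\cdot\|$ for the total
variation norm.

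\begin{theorem}\label{thm:eff}
If $\theta_n\to\theta_0$ and $\|\nu_n-\nu\|\to0$, then under $(\theta_n,\nu_n)$ we have
$\hat\Sigma\to\Sigma$ in probability and
$\sqrt n(\hat\theta-\theta_n)\tolaw\cN(0,\Sigma)$. In particular, if $h(\theta_0)=0$
and $\theta_n=\theta_0+s/\sqrt n$, then
\[
W_n\tolaw\chi^2_r(\Delta),\qquad
\Delta=s^TH(H^T\Sigma H)^{-1}H^Ts,\qquad H=H(\theta_0).
\]
\end{theorem}

\begin{proof}
By Chebyshev's inequality, the random list satisfies
$\max_l|\nu_{nl}-\nu_n(A_l)|\le n^{-0.4}$ with probability tending to one. Take any
sequence of lists with this property. Then $\rho_n\to\rho$, and by
Theorem~\ref{thm:an} it suffices to prove that $\Psi_n(u_n)\to\Psi(\rho,q)$.

Merge the cells into a fixed $\cP_M$. On each $A\in\cP_M$ the sum of the
$\nu_{nl}+\delta$ tends to $\nu(A)$. By (\ref{eq:mono}),
$\Psi_n(u_n)\ge\Psi^{(M)}(\rho,\nu)+o(1)$, and Lemma~\ref{lem:info}(c) gives the
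required lower bound.

For the upper bound, let $q_n$ be the density of the absolutely continuous part of
$\nu_n$, so that $q_n\to q$ in $L^1(\mu)$. For large $n$ we have $\delta\ge n^{-0.4}$,
and hence $\nu_{nl}+\delta\ge\int_{A_l}q_n\,d\mu$. By (\ref{eq:mono}), $\Psi_n(u_n)$ is
at most the ungrouped matrix computed from $(K_n,\theta_n,\rho_n,q_n)$. That matrix
tends to $\Psi(\rho,q)$ by Lemma~\ref{lem:info}(b).
\end{proof}

The next theorem shows that no procedure does better. For $\eta>0$ let
$\mathcal U_\eta$ be the set of $(\theta,\nu')$ with $|\theta-\theta_0|\le\eta$ and
$\|\nu'-\nu\|\le\eta$. By a loss we mean a bounded, continuous, nonnegative, even
function with convex sublevel sets.

\begin{theorem}\label{thm:low}
Let $\eta>0$.
\begin{enumerate}
\item[(i)] For all estimators $T_n$ and every loss $\ell$,
\[
\liminf_n\ \sup_{\mathcal U_\eta}\E\,\ell\{\sqrt n(T_n-\theta)\}\ge\E\,\ell(Z),
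\qquad Z\sim\cN(0,\Sigma).
\]
\item[(ii)] Let $R$ be an $r\times p$ matrix of rank $r$, and let $\Delta>0$. Consider
any tests of $R(\theta-\theta_0)=0$ whose size on $\mathcal U_\eta$ is at most
$\alpha+o(1)$. Their smallest power over the points of $\mathcal U_\eta$ with
\[
n(\theta-\theta_0)^TR^T(R\Sigma R^T)^{-1}R(\theta-\theta_0)\ge\Delta
\]
is at most $\Pr\{\chi^2_r(\Delta)>\chi^2_{r,\alpha}\}+o(1)$.
\end{enumerate}
The estimator $\hat\theta$ and the test (\ref{eq:W}) attain these bounds when
$n\to\infty$ and then $\eta\to0$.
\end{theorem}

\begin{proof}
We first move to a nearby contamination that can be perturbed in both directions. For
small $\zeta\in(0,\eta)$, add to $\nu$ the measure with density
$\zeta\Lambda/\int\Lambda\,d\mu$. Call the result $\nu'$, and put $\rho'=\rho-\zeta$.
In this proof $g_x$, $d_x$, $d^*$, $\Psi'$ and $\Sigma'$ are computed at
$(\rho',\nu')$. By Lemma~\ref{lem:info}(b), $\Sigma'\to\Sigma$ as $\zeta\to0$.

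Let $B=\Psi'^{-1}P^T\Sigma'^{-1}$, so that $PB=I_p$. For $s\in\R^p$ near zero define
\[
\begin{pmatrix}\theta_s\\ \rho_s\end{pmatrix}
=\begin{pmatrix}\theta_0\\ \rho'\end{pmatrix}+Bs,\qquad
d\nu_s=d\nu'-(Bs)^Td^*\,d\mu .
\]
Thus $\theta_s=\theta_0+s$. Since $|d^*|\le2\Lambda$, the measure $\nu_s$ is
nonnegative for small $s$.

We check that $\rho_sF_{x,\theta_s}+\nu_s$ has total mass one. Its mass is
$1+(Bs)^Tc$, where $c=\int(d_x-d^*)\,d\mu$ does not depend on $x$. The function
$S_x=(d_x-d^*)/g_x$ is bounded. It satisfies $\int S_xK(dx)=0$ and
$\iint S_xd_x^T\,K(dx)\,d\mu=\Psi'$. With $e=(0,\dots,0,1)^T$, it follows that
\[
c=\iint S_xg_x\,K(dx)\,d\mu=\rho'\iint S_xf_x\,K(dx)\,d\mu=\rho'\Psi'e .
\]
Hence $B^Tc=\rho'\Sigma'^{-1}Pe=0$.

We have obtained a parametric submodel of (C2), which lies in $\mathcal U_\eta$ for
small $s$. On the singular part of $\nu'$ its likelihood ratio against $s=0$ equals
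one. Elsewhere the ratio is $1+s^TB^TS_x+O(|s|^2)$ uniformly in $(x,y)$, because $g_x$
is at least a positive multiple of $\Lambda$. The linear term and the remainder both
have mean zero. Expanding the logarithm shows that the submodel is locally
asymptotically normal, with information $B^T\Psi'B=\Sigma'^{-1}$. Its limit experiment
consists of one observation from $\cN(s,\Sigma')$.

The local asymptotic minimax theorem \citep[Section 3.11]{VW} now gives (i) with
$\Sigma'$ in place of $\Sigma$, and we let $\zeta\to0$. For (ii), along a subsequence
the local power functions converge to the power function of a level $\alpha$ test of
$Rs=0$ in the limit experiment. In that experiment the chi-square test is maximin
against $(Rs)^T(R\Sigma'R^T)^{-1}Rs\ge\Delta'$; see \citet[Chapters 8 and 13]{LR} for
both facts. For any $\Delta'>\Delta$, these alternatives are among those in (ii) once
$\zeta$ is small. Letting $\Delta'\downarrow\Delta$ proves (ii).

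Attainment follows from Theorem~\ref{thm:eff}, which covers every sequence of points
in neighbourhoods shrinking to $(\theta_0,\nu)$.
\end{proof}

\subsection{Minimax variance without symmetry}

Fix $a\in\R^p$, $a\ne0$. Let $\Phi$ be the class of bounded measurable functions
$\varphi(x,y)$ such that
\begin{gather*}
\int\varphi(x,y)\,K(dx)=0\quad\text{for all }y,\\
\iint\varphi f_x\,K(dx)\,d\mu=0,\qquad\iint\varphi\dot f_x\,K(dx)\,d\mu=a .
\end{gather*}
These are the normalized estimating functions for $a^T\theta$ that stay unbiased under
every contamination. Put
\begin{equation}\label{eq:vstar}
v^*(\eps)=\inf_{\varphi\in\Phi}\Big\{\frac1{1-\eps}\iint\varphi^2f_x\,K(dx)\,d\mu
+\frac{\eps}{(1-\eps)^2}\sup_y\int\varphi(x,y)^2K(dx)\Big\}.
\end{equation}

\begin{theorem}\label{thm:minimax}
Let $0<\eps<1$.
\begin{enumerate}
\item[(i)] The number $v^*(\eps)$ is finite. It is the maximum of
$a^T\Sigma(1-\eps,q)a$ over all $Q$, and the maximum is attained at an absolutely
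continuous $Q$.
\item[(ii)] Along every admissible sequence with $\limsup m/n\le\eps$, we have
$\limsup a^T\Sigma_na\le v^*(\eps)$.
\item[(iii)] For all estimators $T_n$ of $a^T\theta$, every loss $\ell$ and every
$\eta>0$, under (C2),
\[
\liminf_n\ \sup_{|\theta-\theta_0|\le\eta,\ \eps'\le\eps,\ Q}
\E\,\ell\{\sqrt n(T_n-a^T\theta)\}\ge\E\,\ell(Z),\qquad Z\sim\cN(0,v^*(\eps)).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Let $\rho=1-\eps$, let $\int q\,d\mu\le\eps$, and put $v=\Psi(\rho,q)^{-1}P^Ta$.
Then $v^T\Psi v=a^T\Sigma a$, and every $\varphi\in\Phi$ satisfies
\[
\iint\varphi\,v^T(d_x-d^*)\,K(dx)\,d\mu=\rho\,a^T\Sigma a.
\]
The Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:cs}
a^T\Sigma(\rho,q)a\le\rho^{-2}\iint\varphi^2g_x\,K(dx)\,d\mu,
\qquad\text{and so}\qquad a^T\Sigma(\rho,q)a\le v^*(\eps).
\end{equation}

For the converse, take $M$ large and let $\Phi_M$ consist of the members of $\Phi$
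that are constant in $y$ on the cells of $\cP_M$. Define
\[
V(\varphi,Q)=\rho^{-1}\iint\varphi^2f_x\,K(dx)\,d\mu
+\eps\rho^{-2}\iint\varphi^2\,K(dx)\,dQ .
\]
The argument above also applies to the grouped quantities. There equality holds for
$\varphi=\rho\,v^T(d_x-d^*)/g_x$, which is bounded and belongs to $\Phi_M$. Therefore
$v^*(\eps)$ is finite and
\[
a^T\Sigma^{(M)}(\rho,\eps Q)a=\min_{\varphi\in\Phi_M}V(\varphi,Q).
\]
The function $V$ is convex in $\varphi$ and affine in the cell probabilities of $Q$,
which range over a simplex. By the minimax theorem there is $Q_M$ with
\[
a^T\Sigma^{(M)}(\rho,\eps Q_M)a=\inf_{\varphi\in\Phi_M}\max_QV(\varphi,Q)
\ge v^*(\eps).
\]
By (\ref{eq:mono}) the inequality persists when $\cP_M$ is replaced by a coarser
$\cP_{M'}$, with $M'$ large. A diagonal subsequence of the $Q_M$ converges on
$\mathcal A$ to an additive $Q_\infty$. Thus
$a^T\Sigma^{(M')}(\rho,\eps Q_\infty)a\ge v^*(\eps)$ for all large $M'$.
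Lemma~\ref{lem:info}(c) yields $q$ with $\int q\,d\mu\le\eps$ and
$a^T\Sigma(\rho,q)a\ge v^*(\eps)$. Enlarge $q$ until its integral is $\eps$. By
(\ref{eq:mono}) this preserves the inequality.

(ii) Pass to a subsequence along which $\rho_n\to\rho'\ge\rho$ and
$\#\{j:t_j\in A\}/n\to\nu(A)$ for every $A\in\mathcal A$. Merging cells gives
$\Psi_n(u_n)\ge\Psi^{(M)}(\rho',\nu)+o(1)$ for each $M$. By Lemma~\ref{lem:info}(c)
and (\ref{eq:cs}), $\limsup a^T\Sigma_na\le v^*(1-\rho')\le v^*(\eps)$.

(iii) Apply Theorem~\ref{thm:low}(i) with the maximizing $Q$ from (i), a fraction
$\eps'<\eps$, and a radius smaller than $\eta$ and $\eps-\eps'$. Then let
$\eps'\uparrow\eps$ and use Lemma~\ref{lem:info}(b).
\end{proof}

For an ordinary bounded influence estimator, $n$ times the worst-case mean squared
error is, for small $\eps$, about the asymptotic variance plus $n\eps^2$ times a squared
sensitivity. In (\ref{eq:vstar}) the factor $n\eps^2$ is replaced by
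$\eps/(1-\eps)^2$. Contamination now inflates the variance and causes no bias.

\section{Application: linear hypotheses in GLMs with fixed design}\label{sec4}

Let $x\in\R^k$ and
\[
f_{x,\theta}(y)=\exp\Big\{\frac{y\vartheta-b(\vartheta)}{\phi}+c(y,\phi)\Big\},
\qquad\vartheta=\lambda(x^T\beta).
\]
The function $\lambda$, determined by the link, is twice continuously differentiable
with $\lambda'\ne0$. We assume (A1), and that $\vartheta$ stays in a compact subset of
the interior of the natural parameter space. The design points lie in
$\mathrm{supp}\,K$, which spans $\R^k$. We consider two cases.
\begin{itemize}
\item The dispersion $\phi$ is known, $\theta=\beta$, and the response is not confined
to three or fewer values. This covers the Poisson model, the gamma and negative
binomial models with known shape, and the binomial model with at least three trials.
\item The model is the normal linear model with $\theta=(\beta,\phi)$, and $\phi>0$ on
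$\Theta$.
\end{itemize}

\begin{theorem}\label{thm:glm}
\begin{enumerate}
\item[(i)] If $x^T\beta_0$ is not constant on $\mathrm{supp}\,K$, then (A2)--(A4) hold.
All the results of Sections~\ref{sec2} and~\ref{sec3} therefore apply.
\item[(ii)] If $x^T\beta_0$ is constant on $\mathrm{supp}\,K$ and the model has an
intercept, then for every $\eps>0$ no estimator is consistent under (C2) for all $Q$
and all $\theta$ in a neighbourhood of $\theta_0$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) The derivatives of $f_{x,\theta}$ equal $f_{x,\theta}$ times polynomials in $y$
with bounded coefficients. The densities are bounded by a multiple of the sum of the
two with extreme $\vartheta$, or in the normal case by a multiple of one normal density
with a larger variance. This gives (A2).

By Rolle's theorem, a nonzero function $\sum_jP_j(y)e^{\vartheta_jy}$, with distinct
$\vartheta_j$ and with $N$ polynomial coefficients in all, has at most $N-1$ real
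zeros. In the first case, any four or fewer distinct densities of the family are
therefore linearly independent. Distinct normal densities are also linearly
independent, as one sees by comparing their tails.

Given $x\in\mathrm{supp}\,K$, choose $x'\in\mathrm{supp}\,K$ with
$x'^T\beta_0\ne x^T\beta_0$. Under the hypothesis of (A3),
\[
c\,(f_{x,\theta}-f_{x',\theta})=f_{x,\theta_0}-f_{x',\theta_0}\ne0 .
\]
As $c\ge0$, linear independence forces $c=1$ and $f_{x,\theta}=f_{x,\theta_0}$. Since
$\mathrm{supp}\,K$ spans $\R^k$, we get $\theta=\theta_0$.

For (A4), write $a^T\dot f_x+cf_x=P_xf_x$. Here $P_x$ is a polynomial of degree at most
one, or at most two in the normal case. Suppose that $P_xf_x=P_{x'}f_{x'}$. The bound
on zeros gives $P_x=0$. Reading off its coefficients from the highest one down, we find
that the $\phi$-component of $a$ vanishes when it is present, that its
$\beta$-component is orthogonal to $x$, and that $c=0$. As $x$ was arbitrary, $a=0$.

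(ii) This is the argument of \cite{Huber}. Under $\theta_0$ all clean responses have
one law $F$. After a small change of the intercept they have one law $F'$, and
$\rho(F'-F)_+$ has mass at most $\eps$. Now
\begin{equation}\label{eq:overlap}
\rho F+\rho(F'-F)_+=\rho F'+\rho(F-F')_+ .
\end{equation}
Add the same measure to both sides to make the total mass one. This gives one law of
the data with two different parameters.
\end{proof}

For the linear hypothesis $R\beta=b_0$, with $R$ of rank $r$, the statistic
(\ref{eq:W}) becomes
\[
W_n=n\,(R\hat\beta-b_0)^T(R\hat\Sigma_{\beta\beta}R^T)^{-1}(R\hat\beta-b_0),
\]
where $\hat\Sigma_{\beta\beta}$ is the $\beta$-block of $\hat\Sigma$. Part (i) does not
cover the hypothesis that all slopes are zero. Under that hypothesis, however, the
responses in (C1) and (C2) are exchangeable, so permutation tests have exact level.

\section{Examples and illustrations}\label{sec5}

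\subsection{The normal linear regression model}

We first compute what protection against (C2) costs when the data happen to be clean.
Let $J$ be the Fisher information averaged over $K$. From (\ref{eq:Psi}),
\begin{equation}\label{eq:loss}
\Psi(1,0)=\begin{pmatrix}J&0\\0&1\end{pmatrix}-\int\frac{z\,z^T}{\omega}\,d\mu,
\qquad z=\int\frac{d_x}{f_x}\,K(dx),\qquad\omega=\int\frac{K(dx)}{f_x}.
\end{equation}
Let the clean responses be $\cN(\beta_1+\beta_2x,\phi)$. We consider analogues of the
first two designs of \cite{BGMP}.

\emph{Normal design.} Let $K$ be the standard normal law restricted to $[-B,B]$, and
suppose that $\beta_2^2\ge\phi$. This includes the values $\beta_2=\phi=1$ used by
those authors. The function $(y-\beta_1-\beta_2x)^2/(2\phi)-x^2/2$ is then convex in
$x$, so $\omega(y)\to\infty$ for every $y$ as $B\to\infty$. Jensen's inequality gives
$\omega(y)\ge c\exp\{(y-\beta_1)^2/(2\phi)\}$, and $|z(y)|\le C(1+y^2)$, with constants
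free of $B$. The integral in (\ref{eq:loss}) therefore tends to zero. As $B$ grows, the
local power of $W_n$ on clean data tends to that of the classical Wald test.

\emph{Two-point design.} Let half of the $x_i$ equal $1$ and half equal $-1$, and let
the true $\phi$ be $1$. Formula (\ref{eq:Psi}) reduces to
\begin{equation}\label{eq:two}
\Psi(\rho,q)=\int\frac{(d_1-d_{-1})(d_1-d_{-1})^T}{2(g_1+g_{-1})}\,d\mu .
\end{equation}
The $\beta_1$-component of $d_1-d_{-1}$ is even in $y-\beta_1$, and the other
components are odd. On clean data, the efficiency of $\hat\beta_1$ relative to least
squares is thus
\[
\E\{U\tanh(\beta_2U)-\beta_2\}^2,\qquad U\sim\cN(\beta_2,1).
\]
This tends to one as $\beta_2\to\infty$ and behaves like $2\beta_2^2$ as
$\beta_2\to0$. The price is high for nearly homogeneous data, and by
Theorem~\ref{thm:low} it cannot be avoided.

The next result describes the whole transition from the classical error of order
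$\eps$ to the parametric rate. In the two-point model with $\phi=1$, take $\eps$ and
$\beta_2$ as known. Let $r_n$ be the infimum of those $r$ for which some estimator
satisfies $\Pr(|T_n-\beta_1|>r)\le1/4$ under (C2), for all $\beta_1\in\R$ and all $Q$.

\begin{theorem}
For all large even $n$, uniformly in $0\le\eps\le1/4$ and $0<\beta_2\le1$,
\[
r_n\asymp\frac1{\sqrt n}+\min\Big\{\eps,\ \frac1{\beta_2\sqrt n}\Big\}.
\]
\end{theorem}

\begin{proof}
The average of the two clean distribution functions is at least $1/2+cr$ at
$\beta_1+r$ for $0\le r\le2$, and at least $0.84$ at $\beta_1+2$. Symmetric bounds hold
on the left. By Chebyshev's inequality, the sample median is within
$\min\{2,C(\eps+n^{-1/2})\}$ of $\beta_1$ with probability at least $7/8$.

Now let $Z=n^{-1}\sum_jx_je^{\mathrm iY_j}$. Because $\sum_jx_j=0$, the law $Q$ cancels
from its mean:
\[
\E Z=\mathrm i\rho\,e^{-1/2}\sin(\beta_2)\,e^{\mathrm i\beta_1},\qquad
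\E|Z-\E Z|^2\le1/n .
\]
With probability at least $7/8$, the argument of $Z/\mathrm i$ is within
$C/(\beta_2\sqrt n)$ of $\beta_1$ modulo $2\pi$. If this bound is at most $1$, the
branch nearest to the median is the correct one. Otherwise the median alone attains the
stated order. The better of the two estimators gives the upper bound.

The lower bound of order $n^{-1/2}$ holds even when $Q$ is known. For the other term,
compare $\beta_1=0$ with $\beta_1=s\le\eps$. Let $F$ and $F'$ be the averages of the two
clean laws in these two cases. Use the contaminations in (\ref{eq:overlap}), completed
by a common measure. Let $f$ be the standard normal density. At either design point the
two contaminated laws then differ by a measure with density
\[
\pm\frac\rho2\{f(y-s-\beta_2)-f(y-s+\beta_2)-f(y-\beta_2)+f(y+\beta_2)\}.
\]
Its absolute value is at most $s\beta_2\sup_{|t|\le2}|f''(y-t)|$. The first law
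dominates $\rho\,\cN(\pm\beta_2,1)$, so the chi-square divergence per observation is at
most $Cs^2\beta_2^2$. For $s=\min\{\eps,c/(\beta_2\sqrt n)\}$ with $c$ small, the two
joint laws have total variation distance below $1/2$. Hence $r_n\ge s/2$.
\end{proof}

\subsection{Individual coefficients in Poisson regression}

Let the clean responses be Poisson with means $\exp(x_i^T\beta)$, and consider
$H_0:\beta_j=0$. The statistic is $W_n=n\hat\beta_j^2/\hat\Sigma_{jj}$. By
Theorems~\ref{thm:level} and~\ref{thm:glm}, it is asymptotically $\chi^2_1$ whenever
the remaining predictors make the mean non-constant. The same test is valid under
excess zeros, under heaping on a code value, and when some counts come from an unrelated
population. One need not know which of these has occurred.

Remote outliers cost only the observations that they replace. Suppose that $Q$ is the
point mass at $t$. The sums defining $\Psi(\rho,q)$ and $\Psi(\rho,0)$ differ only in
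the term $y=t$, which tends to zero as $t\to\infty$ by (\ref{eq:dom}). A change of scale
in (\ref{eq:Psi}) gives $\Sigma(\rho,0)=\Sigma(1,0)/\rho$. This is the covariance that
the estimator would have with only the $\rho n$ clean observations. In the normal model
the same formula holds exactly for every discrete $Q$, since then $q=0$.

\section{Concluding remarks and the choice of tuning parameters}\label{sec6}

For non-homogeneous observations, Wald-type tests can keep their chi-square calibration
under any fraction of randomly placed outliers, and they can do so with optimal power.
No parameter has to balance efficiency against robustness, as $\tau$ does for the MDPDE.
Every sequence $L_n\to\infty$ with $\log L_n=o(\log n)$ gives the same limit in
Theorem~\ref{thm:eff}, and the weights adapt to the contamination that is present. The
best choice of $L$ for a given sample size is a second-order question, which we have not
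studied.

The random placement is essential. If the contaminating law may depend freely on the
design point, then (\ref{eq:overlap}) can be used at each point separately, and under
(A1) and (A2) no estimator is consistent. Theorem~\ref{thm:an} tolerates $n^\kappa$
outliers of that kind for each $\kappa<1/2$. The approximation in
Theorem~\ref{thm:level} is uniform in the contamination, but we do not claim that it is
uniform as $\theta_0$ approaches a homogeneous model. Unbounded designs, a growing
number of parameters, and contamination that depends on some covariates but not on a
randomized one remain to be treated.

\appendix
\section{Assumptions}\label{app}

\begin{enumerate}
\item[(A1)] The design points, which may depend on $n$, lie in a compact metric space,
and their empirical distribution $K_n$ converges weakly to $K$. The set $\Theta$ is
compact and convex, and $\theta_0$ is an interior point.
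\item[(A2)] For every $y$ in the sample space, $f_{x,\theta}(y)$ is positive and twice
differentiable in $\theta$. The density and its first two derivatives are continuous in
$(x,\theta)$. The function
\[
\Lambda=\sup_{x,\theta}\Big(f_{x,\theta}+\frac{|\dot f_{x,\theta}|^2}{f_{x,\theta}}
+|\ddot f_{x,\theta}|\Big)
\]
is $\mu$-integrable. An outlier that lies outside the sample space is recoded as a fixed
point of it.
\item[(A3)] If $c\ge0$, $\theta\in\Theta$, and the element
$cf_{x,\theta}-f_{x,\theta_0}$ of $L^1(\mu)$ is the same for all
$x\in\mathrm{supp}\,K$, then $c=1$ and $\theta=\theta_0$.
\item[(A4)] If $a\in\R^p$, $c\in\R$, and the element
$a^T\dot f_{x,\theta_0}+cf_{x,\theta_0}$ of $L^1(\mu)$ is the same for all
$x\in\mathrm{supp}\,K$, then $a=0$ and $c=0$.
\end{enumerate}
Conditions (A3) and (A4) are the global and local forms of non-homogeneity. They say
that $\theta_0$ is determined by the differences between the model distributions, even
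when these are known only up to a common factor.

\end{document}
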